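\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bm}{\mathbf{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\cl}{cl}

\title{Dimension-Free Regularity for Adversarial Training\\ in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that non-parametric binary adversarial training in $\R^d$, with Euclidean attacks of size $\eps$, always has a solution whose decision boundary is a $C^{1,1}$ hypersurface of reach at least $c\eps$. The constant $c>0$ is absolute: it depends neither on the data distribution, which is arbitrary, nor on the dimension. This strengthens the $C^{1,1/3}$ regularity theorem of Bungert, Garc\'ia Trillos and Murray, and is optimal up to the value of $c$. The underlying geometric result is that two disjoint unions of open $\eps$-balls can be separated by such a hypersurface in every dimension.
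\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper asks how smooth an optimal robust classifier can be chosen, and how the answer depends on the dimension of the data. In \emph{adversarial training} \cite{Madry}, a classifier is charged for a data point whenever some small perturbation of that point is misclassified. For binary problems in which all measurable classifiers are allowed, optimal classifiers exist in great generality \cite{AFM,BGM}. Their evolution with the adversarial budget is studied in \cite{GM}, and their distance from the Bayes classifier in \cite{MM,MMS}.

Less is known about their regularity. Minimizers need not be unique and some of them can be very rough, so the natural goal is to find one regular minimizer. Bungert, Garc\'ia Trillos and Murray \cite[Section 3.6]{BGM} obtained, for Euclidean attacks, a minimizer whose boundary is locally a $C^{1,1/3}$ graph, and asked whether $C^{1,1}$ can be reached. Their construction selects a level set by Sard's theorem. It therefore gives no uniform bound on the H\"older norms, or on the size of the neighborhoods in which the boundary is a graph. Quantitative transversality arguments, such as Donaldson's \cite{Don}, come with constants that depend on the dimension, and in learning problems the dimension is large.

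We show that the adversarial budget alone controls both the curvature of a suitable optimal decision boundary and the distance between its sheets.

\subsection{Setup}

Let $\mu$ be a Borel probability measure on $\R^d\times\{0,1\}$, and let $B_r(x)$ denote the open Euclidean ball. For $\eps>0$ we consider the problem
\begin{equation}\label{eq:adv}
\inf_{A\subseteq\R^d\text{ Borel}}R_\eps(A),\qquad
R_\eps(A):=\mathbb E_{(x,y)\sim\mu}\Big[\sup_{\tilde x\in B_\eps(x)}|1_A(\tilde x)-y|\Big].
\end{equation}
As in \cite{BGM}, we write
\[
A^\eps=\{\dist(\cdot,A)<\eps\},\quad A^{-\eps}=\{\dist(\cdot,A^c)\ge\eps\},\quad
\op_\eps(A)=(A^{-\eps})^\eps,\quad \cl_\eps(A)=(A^\eps)^{-\eps}.
\]
Distances to the empty set are infinite.

We call a set $B$ \emph{$r$-regular} if every point of $\partial B$ lies on the boundary of an open $r$-ball contained in $B$ and of an open $r$-ball contained in $B^c$. In the terminology of \cite{BGM}, $B$ is both $r$ inner and $r$ outer regular. Its boundary, if nonempty, is then a $C^{1,1}$ hypersurface with $1/r$-Lipschitz unit normal \cite{LP}. It has \emph{reach} at least $r$: every point at distance less than $r$ from $\partial B$ has a unique nearest point on $\partial B$.

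\subsection{Main Results and Discussion}

\begin{theorem}[Dimension-free regularity]\label{thm:main}
There is an absolute constant $c>0$ such that, for every $d\ge1$, every $\eps>0$ and every $\mu$, problem \eqref{eq:adv} has an open, $c\eps$-regular minimizer. Moreover, for every Borel set $A$ there is an open, $c\eps$-regular set $B$ with $\op_\eps(A)\subseteq B\subseteq\cl_\eps(A)$, and the adversarial loss of $B$ is at most that of $A$ at every data point.
\end{theorem}

No density, moment or support condition is imposed on $\mu$. We deduce Theorem~\ref{thm:main} from a purely geometric statement.

\begin{theorem}[Separation]\label{thm:sep}
There is an absolute constant $c>0$ such that, whenever $P,Q\subseteq\R^d$ satisfy $\dist(P,Q)\ge2\eps$, some open, $c\eps$-regular set contains $P^\eps$ and is disjoint from $Q^\eps$.
\end{theorem}

\begin{example}[Optimality]
Let $d\ge2$, let $P$ be a segment of positive length and let $Q=\{\dist(\cdot,P)\ge2\eps\}$. Suppose that classes $1$ and $0$ have supports $P$ and $Q$. Every minimizer has zero risk, so it contains $P^\eps$ and misses $Q^\eps=\{\dist(\cdot,P)>\eps\}$. Its boundary is thus a cylinder with two spherical caps. This surface is not $C^2$ and has reach $\eps$. Hence neither the class $C^{1,1}$ nor the order $\eps$ can be improved. The four-point example in \cite{BGM} shows in addition that $c\le\sqrt2-1$.
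\end{example}

\begin{remark}[Relation to previous results]
Apart from \cite{BGM}, the closest earlier result is the geometric form of Ilmanen's lemma \cite{Ilm}, as proved by Fathi and Zavidovique \cite[Theorem 4.4]{FZ}. It separates two disjoint closed sets by a $C^{1,1}$ hypersurface that keeps half their distance from each. Together with Section~\ref{sec:balls}, this already gives a $C^{1,1}$ minimizer, and we do not claim that qualitative fact as new. That argument uses a generic perturbation and gives no bound on curvature or reach. Our contribution is the bound $c\eps$ with $c$ independent of $d$.
\end{remark}

The main task in the proof is to regularize the intersection of two regular sets near the places where their boundaries are almost tangent. After a perturbation, the intersection still has very small features. However, the features of all scales together occupy only $C^d$ locations per unit ball. This is few enough to encode their positions in a third of the coordinates. We use such an encoding to build an embedding which magnifies every small feature to a fixed size and moves no point far.

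Several ingredients have well-known origins. The envelopes in Section~\ref{sec:tame} come from \cite{LL,Ber,FZ}, and the localized perturbations in Lemma~\ref{lem:thin} are in the spirit of \cite{Don}. The encoding combines random projections \cite{JL}, Gaussian kernels as used for local dimension reduction in \cite{BRS}, and a sum over scales as in \cite{Ass}. Gaining room by folding a thin set is a standard theme of the $h$-principle \cite{EM}. The clustering and tree counting in Appendix~\ref{app:proof} are modelled on multiscale arguments such as those in \cite{Gacs,Szn}.

\subsection{Outline}
Section~\ref{sec:reform} reduces both theorems to a statement about intersections, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:concl} lists some open questions. The appendices state the classical tools we use and prove a lemma on random maps.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. \emph{No constant in this paper depends on $d$.}

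\section{Reformulations of the Regularity Problem}\label{sec:reform}

\subsection{Separation of Two Unions of Balls}\label{sec:balls}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:sep}]
For a Borel set $A$ put $P=A^{-\eps}$ and $Q=(A^c)^{-\eps}$. These are the points with zero adversarial loss for the labels $1$ and $0$, respectively. They satisfy $\dist(P,Q)\ge2\eps$, and
\[
R_\eps(A)=1-\mu(P\times\{1\})-\mu(Q\times\{0\}).
\]
Theorem~\ref{thm:sep} gives an open, $c\eps$-regular set $B$ between $P^\eps=\op_\eps(A)$ and $(Q^\eps)^c=\cl_\eps(A)$. Then $P\subseteq B^{-\eps}$ and $Q\subseteq(B^c)^{-\eps}$, so the loss does not increase at any point.

It remains to know that a minimizer exists. We include the short compactness argument; compare \cite{AFM,BGM}. Let $P_n,Q_n$ be associated with a minimizing sequence. Along a subsequence, $\min\{1,\dist(\cdot,P_n)\}$ and $\min\{1,\dist(\cdot,Q_n)\}$ converge locally uniformly. The zero sets $P,Q$ of the limits satisfy $\dist(P,Q)\ge2\eps$, $\limsup1_{P_n}\le1_P$ and $\limsup1_{Q_n}\le1_Q$. By Fatou's lemma, $P^\eps$ is a minimizer.
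\end{proof}

\subsection{Tame Functions and the Cone Property}\label{sec:tame}

\begin{definition}
Let $K\ge1$. A function $f\in C^1(\R^d)$ is \emph{$K$-tame on $X$} if $|\nabla f|\le K$ and $\Lip(\nabla f)\le K$ on $\R^d$, and $|f|+|\nabla f|\ge1/K$ on $X$. If $X=\R^d$ we call $f$ \emph{$K$-tame}.
\end{definition}

If $F$ is $K$-tame, Taylor's inequality at the zeros of $F$ shows that $\{F<0\}$ is $K^{-2}$-regular, with boundary $\{F=0\}$.

We will produce tame functions by taking envelopes. Fix $t>0$. Call $v$ \emph{semiconvex} if $v+|\cdot|^2/(2t)$ is convex, and \emph{semiconcave} if $-v$ is semiconvex. A function with both properties has a $1/t$-Lipschitz gradient \cite[Section 3.3]{CS}. For Lipschitz $v$ put
\[
I_tv(x)=\inf_y\Big\{v(x+y)+\frac{|y|^2}{2t}\Big\},\qquad S_tv=-I_t(-v),\qquad
\underline v=S_tI_tv,\qquad \overline v=I_tS_tv .
\]
Then $\underline v$ is the largest semiconvex minorant of $v$, and $\overline v$ is its smallest semiconcave majorant. If $v$ is semiconcave, so is $\underline v$. Indeed, for each $y$ the function $\frac12(\underline v(\cdot+y)+\underline v(\cdot-y))-|y|^2/(2t)$ is a semiconvex minorant of $v$, hence at most $\underline v$. Likewise, $\overline v$ is semiconvex if $v$ is.

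The first consequence is a version of Ilmanen's insertion lemma.

\begin{lemma}\label{lem:insert}
If $\dist(P,Q)\ge2$, there is $f:\R^d\to[-1,1]$ with $|\nabla f|\le3$, $\Lip(\nabla f)\le2$ and
\[
1-\dist(\cdot,Q)^2\le f\le\dist(\cdot,P)^2-1 .
\]
It satisfies $|f|+|\nabla f|\ge1/2$ on $P^1\cup Q^1$.
\end{lemma}

\begin{proof}
Take $t=1/2$. The function $v=\min\{\dist(\cdot,P)^2-1,1\}$ is semiconcave. It lies above the semiconvex function $\max\{1-\dist(\cdot,Q)^2,-1\}$, because the two distances add up to at least $2$. So $f=\underline v$ lies between them and $\Lip(\nabla f)\le2$. Together with $|f|\le1$, this gives $|\nabla f|^2\le8$.

If $p\in P$ and $r=|x-p|<1$, then
\[
f(x)-\frac r2|\nabla f(x)|-\frac{r^2}4\le f\Big(\frac{x+p}2\Big)\le\frac{r^2}4-1 .
\]
This proves the last claim on $P^1$. The argument on $Q^1$ is symmetric.
\end{proof}

\begin{definition}
For a unit vector $e$ and $0<\theta\le1/2$ let $\mathcal C_\theta(e)=\bigcup_{\tau>0}B_{\theta\tau}(\tau e)$. A set $B$ has the \emph{$\theta$-cone property at $x_0$} if there is a unit vector $e$ such that
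\[
x,x'\in B_\theta(x_0),\quad x\in B,\quad x'-x\in\mathcal C_\theta(e)\quad\Longrightarrow\quad x'\in B .
\]
It has the \emph{$\theta$-cone property} if this holds at every $x_0\in\R^d$.
\end{definition}

Up to halving $\theta$, it suffices to check this at points $x_0\in B$. The next lemma turns the cone property into regularity without giving up any ball.

\begin{lemma}\label{lem:cone}
If $B$ has the $\theta$-cone property, there is a $(100/\theta)$-tame function $F$ such that the following holds for all $r\ge\theta$. If $B_r(p)\subseteq B$, then $F<0$ on $B_r(p)$ and $F(p)\le-\theta/2$. If $B_r(p)\subseteq B^c$, then $F>0$ on $B_r(p)$ and $F(p)\ge\theta/2$.
\end{lemma}

\begin{proof}
If $\partial B=\emptyset$, take $F=\pm1$. Otherwise let $b=\dist(\cdot,B)-\dist(\cdot,B^c)$, $t=\theta/100$ and $F=\overline{(\underline b)}$. Then $F$ is $1$-Lipschitz, $\Lip(\nabla F)\le1/t$ and $|F-b|\le2t$.

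If $B_r(p)\subseteq B$, then $b(x)\le|x-p|-r\le(|x-p|^2-r^2)/(2r)$. The last function is semiconcave, so it also bounds $F$ from above. If $B_r(p)\subseteq B^c$, its negative is a semiconvex minorant of $b$, and hence of $\underline b\le F$. This proves the claims about balls.

Now let $x_0\in\partial B$, with cone direction $e$. We claim that
\begin{equation}\label{eq:mono}
b(x+\tau e)\le b(x)-\theta\tau\qquad\text{for }x\in B_{\theta/4}(x_0),\ 0<\tau\le\theta/4 .
\end{equation}
If $b(x)\ge0$, take $x'\in B$ almost nearest to $x$ and use $B_{\theta\tau}(x'+\tau e)\subseteq B$. If $b(x)<0$, the cone property gives $B_{|b(x)|+\theta\tau}(x+\tau e)\subseteq B$. This proves \eqref{eq:mono}.

The operators $I_t,S_t$ are monotone and commute with translations and with adding constants. On $1$-Lipschitz functions they only use values within distance $2t$. Hence $F$ satisfies \eqref{eq:mono} on $B_{\theta/4-8t}(x_0)$, and $|\nabla F|\ge\theta$ there. Every point with $|F|\le t$ is within $3t$ of $\partial B$, so it lies in such a ball. Thus $F$ is $(1/t)$-tame.
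\end{proof}

\subsection{Reduction to Intersections}

The following proposition is the core of the paper.

\begin{proposition}[Regularized intersections]\label{prop:inter}
For $K\ge1$ and $\eta\in(0,1)$ there is $K'=K'(K,\eta)$ with the following property. If $u$ is $K$-tame and $f$ is $K$-tame on $\{u\le0\}$, then there is a $K'$-tame function $F$ such that:
\begin{enumerate}
\item[(i)] wherever $|\max\{u,f\}|\ge\eta$, the function $F$ has the sign of $\max\{u,f\}$ and $|F|\ge1/K'$;
\item[(ii)] on every open unit ball on which $u\le-\eta$ and $f$ has no zero, $F$ has the sign of $f$.
\end{enumerate}
\end{proposition}

Four applications of it give the separation theorem.

\begin{proof}[Proof of Theorem~\ref{thm:sep}, given Proposition~\ref{prop:inter}]
In this proof, \emph{tame} means $K$-tame for an absolute constant $K$.

\textbf{Step 1:} We show that if $\dist(X,Y)\ge1/20$, there is a tame $u$ with $u\le-c$ on $X$ and $u>0$ on $Y$. After a fixed dilation we may assume $\dist(X,Y)\ge200$. Lemma~\ref{lem:insert}, rescaled, gives $\tau$ with $\tau=-1$ on $X$, $\tau=1$ on $Y$, $|\nabla\tau|\le3/100$ and $\Lip(\nabla\tau)\le1$. Fix a smooth $2\pi$-periodic function $\varphi$ with $|\varphi|\le3$ and $\varphi(y)=y$ for $|y|\le2\pi/3$. For $j=0,1$ let
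\[
u_j(x)=-\cos(x_d+j\pi)-\tfrac12,\qquad f_j(x)=\varphi(x_d+j\pi)+4\tau(x).
\]
The function $u_j$ is tame, and $f_j$ is tame on $\{u_j\le0\}$ because $\partial_df_j\ge1/2$ there. Moreover, $\max\{u_j,f_j\}$ is at least $1$ on $Y$, and at most $-1/2$ on $X\cap\{\cos(x_d+j\pi)\ge0\}$.

Proposition~\ref{prop:inter}(i) gives tame $F_0,F_1$ such that $\max\{-F_0,-F_1\}$ is at least $c$ on $X$ and at most $-c$ on $Y$. Apply it again to the pair $(-F_0,-F_1)$, and let $u$ be the negative of the resulting function.

\textbf{Step 2:} By scaling assume $\eps=1$, and take $f$ from Lemma~\ref{lem:insert}. It is negative on $P^1$ and positive on $Q^1$. Since $|f|+|\nabla f|$ is $5$-Lipschitz, Step 1 applies to
\[
X=\{|f|+|\nabla f|\ge1/2\}\supseteq P^1\cup Q^1,\qquad Y=\{|f|+|\nabla f|\le1/4\}.
\]
For the resulting $u$, the set $\{u\le0\}$ misses $Y$, so $f$ is tame on it. Proposition~\ref{prop:inter}(ii) gives a tame $F$ that is negative on $P^1$ and positive on $Q^1$. The set $\{F<0\}$ has the required properties.
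\end{proof}

\section{Analysis of Intersections}\label{sec:analysis}

\subsection{Normalization}

We work at a scale at which both boundaries are almost flat.

\begin{proposition}\label{prop:normal}
For every $K_0\ge1$ there are $\kappa,\theta,C_0>0$ with the following property. Let $E\subseteq\R^d$ be open and $1/\kappa$-regular, and let $f\in C^1(\R^d)$ satisfy
\begin{equation}\label{eq:f}
|\nabla f|\le K_0,\qquad \Lip(\nabla f)\le\kappa,\qquad |\nabla f|\ge1\ \text{ on }\overline E\cap\{|f|\le1/\kappa\}.
\end{equation}
Then some set $B$ with the $\theta$-cone property coincides with $E\cap\{f<0\}$ outside $\{\dist(\cdot,\partial E)\le4,\ f\le C_0\}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:inter}, given Proposition~\ref{prop:normal}]
For small $\lambda=\lambda(K,\eta)$, the set $\lambda^{-1}\{u<0\}$ and the function $2Kf(\lambda\,\cdot)/\lambda$ satisfy the hypotheses with $K_0=2K^2$. Scaling back, and taking $\lambda$ small enough, we get a set $B$ that coincides with $\{\max\{u,f\}<0\}$ outside $N=\{|u|\le\eta/2,\ f\le\eta/2\}$. It has the $\theta'$-cone property for some $\theta'(K,\eta)\le\eta/(2K)$.

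The balls of radius $\eta/(2K)$ around the points in (i), and the unit balls in (ii), miss $N$. On each of them $\max\{u,f\}$ has a constant sign, so each lies in $B$ or in $B^c$ accordingly. Now apply Lemma~\ref{lem:cone}.
\end{proof}

The rest of this section proves Proposition~\ref{prop:normal}. If $\partial E=\emptyset$, the set $E\cap\{f<0\}$ itself works by \eqref{eq:f}. So let $\Gamma=\partial E$ be nonempty and let $\kappa\le1/100$. Denote by $\nu$ the inner unit normal of $\Gamma$, and by $h$ the signed distance to $\Gamma$, positive in $E$. We use the following standard consequences of $1/\kappa$-regularity; see \cite{LP} and \cite[Theorem 4.8]{Fed}. For $z,z'\in\Gamma$,
\begin{equation}\label{eq:flat}
|\nu(z)-\nu(z')|\le\kappa|z-z'|,\qquad |\langle\nu(z),z'-z\rangle|\le\kappa|z-z'|^2 .
\end{equation}
On $\{|h|\le10\}$ the nearest point projection $\pr$ onto $\Gamma$ is $2$-Lipschitz, $\nabla h=\nu\circ\pr$, and
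\[
x=z+y\nu(z),\qquad\text{where }z=\pr(x),\ y=h(x).
\]
Almost everywhere, $D\pr(x)$ maps into $\nu(z)^\perp$. Differentiating the last identity shows that it differs from the orthogonal projection onto $\nu(z)^\perp$ by at most $2\kappa|y|$ in norm. We write $\nabla_\Gamma g=\nabla g-\langle\nabla g,\nu\rangle\nu$ for the tangential gradient on $\Gamma$.

\subsection{The Size of the Singular Set}

A small perturbation of $f$ makes the set of near tangencies thin at all scales at once.

\begin{lemma}\label{lem:thin}
There is $C_1=C_1(K_0)\ge2$ such that, if $\kappa$ is small in terms of $K_0$, there is a function $g$ with $|g-f|+|\nabla(g-f)|\le1/100$ and $\Lip(\nabla g)\le1/100$ for which:
\begin{enumerate}
\item[(a)] for $0<t\le1$, the set $\{z\in\Gamma:|\nabla_\Gamma g(z)|\le t\}$ is a union of pieces of diameter at most $C_1t$, and every ball of radius $2$ meets at most $C_1^d/t$ pieces;
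\item[(b)] the function $s:=\max\{|\nabla_\Gamma g|,|g|^{1/2}\}$ satisfies $s\ge C_1^{-d}$ on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here constants may depend on $K_0$. Let $b=10^{-3}$. Let $q$ be the $2$-periodic $C^{1,1}$ function with $q(0)=q'(0)=0$ and $q''=(-1)^j$ on $(j-\frac12,j+\frac12)$. Put
\[
w_0(x)=\frac bd\sum_{i=1}^dq(\sqrt d\,x_i).
\]
Then $|w_0|$, $|\nabla w_0|$ and $\Lip(\nabla w_0)$ are at most $b$. On each cube of a grid of side $d^{-1/2}$ we have $|\nabla w_0(x)-\nabla w_0(x')|=b|x-x'|$. A ball of radius $2$ meets at most $C^d$ cubes, since a ball of radius $3$ has volume at most $(C/\sqrt d)^d$.

Let $\mathcal N$ be a maximal $1$-separated subset of $\R^d$. For $n\in\mathcal N$ let $\omega_n$ be a smooth radial bump of fixed profile, equal to $1$ on $B_1(n)$ and supported in $B_2(n)$. We take
\[
g=f+w_0+w_1,\qquad w_1=\sum_{n\in\mathcal N}t_n\omega_n,\qquad t_n\in[0,\tau].
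\]
At most $5^d$ supports overlap. So for $\tau=c\,5^{-d}$ the quantities $|w_1|$, $|\nabla w_1|$ and $\Lip(\nabla w_1)$ are at most $b/4$.

Statement (a) holds for every choice of the $t_n$. Split the set according to the cube containing $z$ and the interval $[jt,(j+1)t)$ containing $\langle\nabla g(z),\nu(z)\rangle$. At most $C/t$ intervals occur. If $z,z'$ lie in the same piece, then
\[
\big(\tfrac34b-\kappa\big)|z-z'|\le|\nabla g(z)-\nabla g(z')|\le3t+(K_0+1)\kappa|z-z'| .
\]
For small $\kappa$ this gives $|z-z'|\le6t/b$.

For (b), note that by \eqref{eq:flat}
\begin{equation}\label{eq:taylor}
|g(z')-g(z)|\le|\nabla_\Gamma g(z)|\,|z-z'|+C|z-z'|^2\qquad(z,z'\in\Gamma).
\end{equation}
Hence $g$ varies by at most $Ct^2$ on each piece. Choose the $t_n$ independently and uniformly, and let $\mathcal E_n$ be the event that $s<t$ somewhere on $\Gamma\cap B_1(n)$. On this ball $t_n$ only adds a constant to $g$. Given the other coefficients, the values of $t_n$ for which $\mathcal E_n$ occurs therefore have measure at most $(C^d/t)\cdot Ct^2$. Thus $\mathbb P(\mathcal E_n)\le C^dt$.

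Each $\mathcal E_n$ is independent of the family of all $\mathcal E_{n'}$ with $|n-n'|\ge6$, which omits at most $13^d$ events. For $t=C_1^{-d}$ with $C_1$ large, the local lemma shows that any finite number of the $\mathcal E_n$ can be avoided. These events are open in the compact space $[0,\tau]^{\mathcal N}$, so all of them can be avoided.
\end{proof}

\subsection{Magnifying Thin Sets}\label{sec:magnify}

In this subsection $d\ge3$, $M\ge2$, and $\Sigma\subseteq\{0<h\le1\}$ has at most $M^d$ points in each unit ball. We write $h_\sigma=h(\sigma)$. The next proposition enlarges a neighborhood of every $\sigma\in\Sigma$ by a factor of order $1/h_\sigma$. Part (c) will be used to transport the cone property.

\begin{proposition}\label{prop:magnify}
There are $\delta_0,\theta_0\in(0,1/100)$, depending only on $M$, with the following property. Let $\Omega_0=\bigcup_{\sigma\in\Sigma}B_{\delta_0h_\sigma}(\sigma)$. There is a continuous injective map $\Psi:\Omega_0\cup\{h>1/2\}\to\R^d$ such that:
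\begin{enumerate}
\item[(a)] $\Psi(x)=x$ if $h(x)>1/2$, and $|\Psi(x)-x|\le1/200$ everywhere;
\item[(b)] $|\Psi(x')-\Psi(x)|\ge\theta_0|x'-x|/h_\sigma$ for $\sigma\in\Sigma$ and $x,x'\in B_{\delta_0h_\sigma}(\sigma)$;
\item[(c)] for every $\sigma\in\Sigma$ and every unit vector $\xi$ there is a unit vector $e$ such that, for $x,x'\in B_{\delta_0h_\sigma}(\sigma)$,
\[
\Psi(x')-\Psi(x)\in\mathcal C_{\theta_0}(e)\quad\Longrightarrow\quad\langle\xi,x'-x\rangle\ge\theta_0|x'-x| .
\]
\end{enumerate}
\end{proposition}

The proof needs a lemma, which provides the encoding, and an auxiliary map into Hilbert space. Split $\R^d=V\oplus W$ orthogonally, with $k=\dim V=\lfloor d/3\rfloor\ge d/5$, and write $x=(x_1,x_2)$ accordingly. Let $D_\sigma=B_{h_\sigma/2}(\sigma)$. For $\zeta:\bigcup_\sigma D_\sigma\to V$ put
\[
\|\zeta\|=\sup_{\sigma\in\Sigma}\Big(\sup_{D_\sigma}|\zeta|+h_\sigma\sup_{D_\sigma}\|D\zeta\|+h_\sigma^2\Lip(D\zeta|_{D_\sigma})\Big).
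\]
Linear maps carry the operator norm, and $D_V,D_W$ denote partial differentials. The following lemma is proved in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:random}
\begin{enumerate}
\item[(a)] There is $\zeta$ with $\|\zeta\|\le1$ and $|h_\sigma D_W\zeta(\sigma)^*w|\ge c(M)$ for all $\sigma\in\Sigma$ and all unit vectors $w\in V$.
\item[(b)] For every $\ell\ge1$ and every $p_0:\Sigma\to V$ there is $\zeta$ with $\|\zeta\|\le1$ and
\[
|(p_0+\zeta)(\sigma)-(p_0+\zeta)(\sigma')|\ge c(M,\ell)
\]
for all $\sigma,\sigma'\in\Sigma$ with $h_\sigma/\ell\le|\sigma-\sigma'|\le\ell$.
\end{enumerate}
\end{lemma}

To define the auxiliary map, let $\phi(x)=e^{-|x|^2/2}(x^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^d}$, with values in $\mathcal H_0=\ell^2(\mathbb N_0^d)$. Then $\langle\phi(x),\phi(x')\rangle=e^{-|x-x'|^2/2}$. Differentiating this identity shows that $D\phi(x)$ is an isometry with range orthogonal to $\phi(x)$. It also shows that
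\begin{equation}\label{eq:decay}
|\langle\partial\phi(x),\partial'\phi(x')\rangle|\le\frac{C}{1+|x-x'|}
\end{equation}
whenever $\partial$ and $\partial'$ are products of at most three derivatives in unit directions.

Fix $0\le\psi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\psi(\cdot+i)^2=1$. On $\{0<h<2\}$ set
\[
\psi_i(x)=\psi(i+\log_2h(x)),\qquad \Phi(x)=\sum_i\psi_i(x)\phi_i(x)\in\mathcal H:=\ell^2(\mathbb Z;\mathcal H_0),
\]
where $\phi_i(x)$ is $\phi(2^ix)$ placed in the $i$-th slot. Only indices with $1/2<2^ih(x)<2$ contribute. Hence, with $J=hD\Phi$,
\begin{equation}\label{eq:Phi}
|\Phi|=1,\qquad 0\le\langle\Phi(x),\Phi(x')\rangle\le\exp\Big(-\frac{|x-x'|^2}{8h(x)^2}\Big),\qquad |J(x)v|\ge\frac{|v|}2 .
\end{equation}
On $D_\sigma$ we have $\Lip(\nabla h)\le1$, so $\|D\Phi\|\le C/h_\sigma$ and $\Lip(D\Phi)\le C/h_\sigma^2$. The left inverse $J^+=(J^*J)^{-1}J^*$ is therefore bounded by $2$ and $C/h_\sigma$-Lipschitz on $D_\sigma$.

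\begin{proof}[Proof of Proposition~\ref{prop:magnify}]
\textbf{Step 1: The encoding.} By Lemma~\ref{lem:random}(a) there are $\lambda=\lambda(M)\le10^{-3}$ and $\zeta^1$ with $\|\zeta^1\|\le10^{-3}$ and $|h_\sigma D_W\zeta^1(\sigma)^*w|\ge2\lambda|w|$. Put $\Lambda=4/\lambda^2$ and $\ell=C_2\Lambda^2$, where $C_2$ is a large absolute constant. Apply Lemma~\ref{lem:random}(b) to $p_0(\sigma)=(\sigma_1+\zeta^1(\sigma))/\lambda$, and let $\zeta^2$ be $\lambda$ times the resulting map. Set
\[
\zeta=\zeta^1+\zeta^2,\qquad p(x)=x_1+\zeta(x),\qquad T(x)=h(x)D_W\zeta(x).
\]
Then $\|\zeta\|\le1/500$ and $|T(\sigma)^*w|\ge\lambda|w|$. For some $\beta=\beta(M)\in(0,1]$ we have
\begin{equation}\label{eq:code}
|p(\sigma)-p(\sigma')|\ge\beta\qquad\text{whenever }h_\sigma/\ell\le|\sigma-\sigma'|\le\ell .
\end{equation}
From now on we require $\delta_0\le\beta/\ell$.

\textbf{Step 2: A bounded coordinate along the fibers of $p$.} Let $\iota(x)=(2p(x)/\beta,\,2x/\ell)\in V\oplus\R^d$. For all $\sigma,\sigma'\in\Sigma$,
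\begin{equation}\label{eq:coarse}
|\Phi(\sigma)-\Phi(\sigma')|\le|\iota(\sigma)-\iota(\sigma')|+C/\ell .
\end{equation}
Indeed, if $|\sigma-\sigma'|<h_\sigma/\ell$ the left side is at most $C/\ell$. Otherwise $|\iota(\sigma)-\iota(\sigma')|\ge2$, by \eqref{eq:code} or because $|\sigma-\sigma'|>\ell$.

Choose a maximal subset of $\Sigma$ whose points have $1/\ell$-separated images under $\iota$. On it, $\iota(\sigma)\mapsto\Phi(\sigma)$ is $C$-Lipschitz by \eqref{eq:coarse}. Kirszbraun's theorem extends this to a $C$-Lipschitz map $\Xi:V\oplus\R^d\to\mathcal H$. By maximality and \eqref{eq:coarse}, $|\Phi-\Xi\circ\iota|\le C/\ell$ on $\Sigma$. The same bound, with a larger $C$, holds on $\Omega_0$ because $\delta_0\le\beta/\ell$. Define
\[
U=J^+(\Phi-\Xi\circ\iota):\Omega_0\to\R^d,\qquad\text{so that }|U|\le C/\ell .
\]
Let $x,x'\in\Omega_0\cap B_{\rho h_\sigma}(\sigma)$ with $\rho\le3/\ell$. Write $v=(x'-x)/h_\sigma$, and let $\Delta$ denote increments from $x$ to $x'$. We have
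\[
\Delta\Phi=J(x')v+O(|v|/\ell),\qquad |\Delta(\Xi\circ\iota)|\le C\big(|\Delta p|/\beta+|v|/\ell\big),\qquad \|\Delta J^+\|\le C|v| .
\]
Consequently
\begin{equation}\label{eq:U}
\Delta U=v+O\big(|v|/\ell+|\Delta p|/\beta\big).
\end{equation}

\textbf{Step 3: The map.} Let $\alpha$ equal $1$ on $(0,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $\chi$ equal $1$ on $(0,\frac1{16}]$ and $0$ on $[\frac18,\infty)$. Both are affine in between. Define
\[
\Psi(x)=\Big(x_1+\alpha(h)\zeta,\ \ x_2+\chi(h)\big(U_2-\Lambda T^*U_1\big)\Big).
\]
This is the identity where $h>1/2$, and $|\Psi(x)-x|\le1/500+C\Lambda/\ell$. This proves (a). If $h_\sigma\ge1/6$, then $\alpha(h)\zeta$ is $1/50$-Lipschitz on $D_\sigma$, and $\chi(h)=0$ on $B_{\delta_0h_\sigma}(\sigma)$. So (b) and (c) hold for such $\sigma$, with $e=\xi$.

\textbf{Step 4: Local estimates for $h_\sigma\le1/5$.} Take $x,x',v,\rho$ as in Step 2. At these points $\Psi=(p,q)$, where $q$ denotes the second component. Put $\chi_0=\chi(h_\sigma)$, $T_0=T(\sigma)$ and
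\[
\mathcal Pv=h_\sigma(I+D_V\zeta(\sigma))v_1+T_0v_2,\qquad
\mathcal Qv=(h_\sigma+\chi_0)v_2-\chi_0\Lambda T_0^*v_1 .
\]
The maps $\chi(h)$ and $T$ are $C/h_\sigma$-Lipschitz on $D_\sigma$. By \eqref{eq:U} and $|U|\le C/\ell$, the errors $r_1=\mathcal Pv-\Delta p$ and $r_2=\mathcal Qv-\Delta q$ satisfy
\[
|r_1|\le C\rho|v|,\qquad |r_2|\le C\Lambda|v|/\ell+L|\Delta p|,\qquad L:=C\Lambda/\beta\ge1 .
\]
To invert $\mathcal A=(\mathcal P,\mathcal Q)$, note that $h_\sigma+\chi_0\in[\frac1{16},2]$ and
\[
\mathcal Pv-\frac{T_0\mathcal Qv}{h_\sigma+\chi_0}
=\Big(h_\sigma I+h_\sigma D_V\zeta(\sigma)+\frac{\chi_0\Lambda}{h_\sigma+\chi_0}T_0T_0^*\Big)v_1 .
\]
The quadratic form of the operator in parentheses is at least $|v_1|^2/20$. Indeed, its middle term has norm at most $1/500$. If $h_\sigma\ge1/16$ the first term gives the bound. Otherwise $\chi_0=1$, and the last term is at least $\Lambda\lambda^2/2=2$. Solving for $v_1$ and then for $v_2$, we see that $\mathcal A$ and $\mathcal A^{-1}$ have norm at most $N:=C\Lambda$.

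Thus $|v|\le N(|\Delta p|+|\Delta q|+|r_1|+|r_2|)$. Since $N\Lambda/\ell=C/C_2$, for large $C_2$ we can absorb the terms containing $|v|$ and obtain
\begin{equation}\label{eq:inverse}
|v|\le2N\big(|\Delta q|+2L|\Delta p|\big),\qquad |r_2|\le\tfrac12|\Delta q|+2L|\Delta p| .
\end{equation}
This proves (b).

For (c), take $\rho=\delta_0$ and let $(\xi_1,\xi_2)=(\mathcal A^{-1})^*\xi$. Its norm lies between $1/N$ and $N$. By \eqref{eq:inverse},
\[
\langle\xi,v\rangle\ge\mathcal L(\Delta\Psi)-CN\delta_0|v|,\qquad
\mathcal L(w):=\langle\xi_1,w_1\rangle+\langle\xi_2,w_2\rangle-|\xi_2|\big(\tfrac12|w_2|+2L|w_1|\big).
\]
Choose $e=(0,\xi_2/|\xi_2|)$ if $4L|\xi_2|\ge|\xi_1|$, and $e=(\xi_1/|\xi_1|,0)$ otherwise. In both cases $\mathcal L(e)\ge1/(10NL)$. The function $\mathcal L$ is positively homogeneous and $CNL$-Lipschitz. So for $\theta_0\le c(NL)^{-2}$ we have $\mathcal L(w)\ge c|w|/(NL)$ on $\mathcal C_{\theta_0}(e)$. If $\Delta\Psi$ lies in this cone, \eqref{eq:inverse} yields
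\[
\langle\xi,v\rangle\ge\big(c(NL)^{-2}-CN\delta_0\big)|v| .
\]
This proves (c) when $\delta_0$ and $\theta_0$ are small in terms of $M$.

\textbf{Step 5: Injectivity.} Suppose $\Psi(x)=\Psi(x')$. By (a), $|x-x'|\le1/100$.

Assume first that $h\le0.18$ at one of the two points. Then $x\in B_{\delta_0h_\sigma}(\sigma)$ and $x'\in B_{\delta_0h_{\sigma'}}(\sigma')$ with $h_\sigma,h_{\sigma'}\le1/5$, and $p(x)=p(x')$. Hence $|p(\sigma)-p(\sigma')|\le C\delta_0<\beta$. By \eqref{eq:code}, $|\sigma-\sigma'|<h_\sigma/\ell$. So both points lie in $B_{3h_\sigma/\ell}(\sigma)$, and \eqref{eq:inverse} gives $x=x'$.

Now assume $h>0.18$ at both points, so that $\chi(h)$ vanishes there. Either $h>1/2$ at both, or both lie in one ball $D_\sigma$ with $h_\sigma\ge1/6$. In either case Step 3 gives $x=x'$.
\end{proof}

\subsection{Construction of the Regularized Intersection}

We first build a model set $B^*\subseteq E$ which, near each of its points $x$, is regular at a scale proportional to $\min\{h(x),1\}$. We then magnify it.

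\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Constants $c,C$ may now depend on $K_0$. The parameters are chosen in the order
\[
M,\qquad (\delta_0,\theta_0),\qquad \delta,\qquad \gamma,\qquad \rho,\qquad \kappa ,
\]
each of the last four small in terms of $K_0$ and its predecessors.

\textbf{Step 1: The local scale.} Take $g,s$ from Lemma~\ref{lem:thin}, and let $a=\langle\nabla f,\nu\rangle$. This function is $C\kappa$-Lipschitz on $\Gamma$. By \eqref{eq:f},
\begin{equation}\label{eq:a}
s(z)\le1/10\quad\Longrightarrow\quad|a(z)|\ge1/2 .
\end{equation}
Let $S_t=\{z\in\Gamma:a(z)>0,\ s(z)\le t\}$. By \eqref{eq:taylor}, \eqref{eq:a} and the Lipschitz continuity of $\nabla_\Gamma g$ and $a$,
\begin{equation}\label{eq:shell}
\dist(S_t,\Gamma\setminus S_{2t})\ge ct\qquad(0<t\le1/20).
\end{equation}
For $j\ge1$ let $t_j=2^{-j}\delta$. Lemma~\ref{lem:insert}, rescaled, gives $\eta_j:\R^d\to[0,1]$ with $\eta_j=0$ on $S_{t_j}$, $\eta_j=1$ on $\Gamma\setminus S_{2t_j}$, $|\nabla\eta_j|\le C/t_j$ and $\Lip(\nabla\eta_j)\le C/t_j^2$. For large $j$ the set $S_{t_j}$ is empty, and we take $\eta_j\equiv1$. Put $H=\sum_{j\ge1}2^{-j}\eta_j$.

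On $S_{2t_j}\setminus S_{t_j}$ we have $H=2^{-j}(1+\eta_j)$. Thus
\begin{equation}\label{eq:H}
H=1\ \text{ on }\Gamma\setminus S_\delta,\qquad s/2\le\delta H\le2s\ \text{ on }S_\delta .
\end{equation}
By \eqref{eq:shell}, near a point of $S_{2t_j}\setminus S_{t_j}$ the restriction $\eta_i|_\Gamma$ is constant unless $|i-j|\le1$. Near a point of $\Gamma\setminus S_\delta$ it is constant unless $i=1$. Therefore $|\nabla_\Gamma H|\le C/\delta$, and $\nabla_\Gamma H$ has Lipschitz constant at most $C/(\delta^2H(z))$ near each $z\in\Gamma$.

\textbf{Step 2: The model set.} For $x=z+y\nu(z)$ with $0<y<6$, put $m=(2H(z)-y)_+$, $\omega(y)=\min\{1,(y-3)_+\}$ and
\[
G(x)=(1-\omega(y))\big(g(z)+\gamma a(z)y^2+m^2\big)+\omega(y)f(x).
\]
Define
\[
B^*=\{H(z)<y\le4,\ G<0\}\cup\{h>4,\ f<0\}.
\]
If $x\in B^*$, $y\le3$ and $z\in S_\delta$, then $m^2<-g(z)\le s(z)^2\le(2\delta H(z))^2$. Hence
\begin{equation}\label{eq:away}
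x\in B^*,\ y\le3,\ z\in S_\delta\quad\Longrightarrow\quad y\ge\tfrac32H(z).
\end{equation}

\textbf{Step 3: Magnification.} If $x\in B^*$ and $y\le1$, then $H(z)<y\le1$. By \eqref{eq:H}, $x$ belongs to
\[
Z=\{z+y\nu(z):0<y\le1,\ z\in S_{2\delta y}\}.
\]
By Lemma~\ref{lem:thin}(b), every point of $Z$ satisfies $2\delta y\ge C_1^{-d}$. If $Z$ is empty, let $\Psi$ be the identity. Taking $\delta<C_1^{-2}/2$ ensures that this is the case for $d\le2$.

Otherwise $d\ge3$ and $2\delta\ge C_1^{-d}$. Let $y_i=(1+\delta)^{-i}$. The values of $y$ that occur in $Z$ lie in at most $Cd/\delta\le C^d$ intervals $(y_{i+1},y_i]$. For each of them apply Lemma~\ref{lem:thin}(a) with $t=2\delta y_i\ge C_1^{-d}$. This splits $Z$ into pieces of diameter at most $C\delta y_i$. Every unit ball meets at most $M^d$ pieces, where \emph{$M$ depends only on $K_0$, and not on $\delta$}.

Let $\Sigma$ consist of one point from each nonempty piece, and let $\Psi$ be given by Proposition~\ref{prop:magnify}. For $\delta$ small in terms of $\delta_0$,
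\begin{equation}\label{eq:cover}
Z\subseteq\bigcup_{\sigma\in\Sigma}B_{\delta_0h_\sigma/2}(\sigma).
\end{equation}
We may therefore define $B=\Psi(B^*)$. Since $\Psi$ is injective and is the identity on $\{h>1/2\}$, the sets $B$ and $B^*$ coincide there. In particular, $B$ coincides with $E\cap\{f<0\}$ on $\{h>4\}$. The remaining points of both sets lie in $\{|h|\le4,\ f\le C_0\}$, because $|G-f|\le C$ and $\Psi$ moves points by at most $1/200$. It remains to check the cone property.

\textbf{Step 4: The gradient of $G$.} In the region $H(z)/2<y<3$ let
\[
\xi(x)=\nabla_\Gamma g(z)+4m\nabla_\Gamma H(z)+2(\gamma a(z)y-m)\nu(z).
\]
There $m\le2H\le4y$, and $|\nabla_\Gamma g|\le CH\le Cy$ by \eqref{eq:H}. The estimates for $H$ and $D\pr$ give a constant $C'=C'(K_0,\delta)$ such that in this region
\begin{equation}\label{eq:grad}
|\xi|\le C'y,\qquad \xi\text{ is locally $C'$-Lipschitz},\qquad |\nabla G-\xi|\le C'\kappa y\ \text{ a.e.}
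\end{equation}
We claim that, if $\gamma$ is a small enough multiple of $\delta^2$, then in this region
\begin{equation}\label{eq:trans}
|G|\le\gamma y^2\quad\Longrightarrow\quad|\xi|>\gamma y/2 .
\end{equation}
Suppose that $|G|\le\gamma y^2$ and $|\xi|\le\gamma y/2$ at some point. The normal component of $\xi$ gives $|m-\gamma ay|\le\gamma y/4$. Hence $a\ge-1/4$ and $m\le C\gamma y$. The bound on $G$ then gives $|g|\le C\gamma y^2$, and the tangential component of $\xi$ gives $|\nabla_\Gamma g|\le C\gamma y/\delta$. By the choice of $\gamma$, we get $s\le\delta y/10\le\delta$. Now \eqref{eq:a} forces $a\ge1/2$. So $z\in S_\delta$ and $m\ge\gamma y/4>0$. This leads to $y<2H\le4s/\delta\le2y/5$, which is impossible. This proves \eqref{eq:trans}.

Let $x_0=z_0+y_0\nu(z_0)\in B^*$ with $\frac32H(z_0)\le y_0\le2.9$, and let $\mathcal B=B_{\rho y_0}(x_0)$. For small $\rho$ we have $H(z)<y<3$ on $\mathcal B$. If $G(x_0)<-\gamma y_0^2$, then $G<0$ on $\mathcal B$ by \eqref{eq:grad}. Otherwise \eqref{eq:grad} and \eqref{eq:trans} give $|\nabla G-\xi(x_0)|\le\theta_0|\xi(x_0)|$ a.e.\ on $\mathcal B$, for small $\rho$ and $\kappa$. Let $\xi_0$ be any unit vector in the first case, and $-\xi(x_0)/|\xi(x_0)|$ in the second. Then
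\begin{equation}\label{eq:wide}
x\in B^*\cap\mathcal B,\quad x'\in\mathcal B,\quad \langle\xi_0,x'-x\rangle\ge\theta_0|x'-x|\quad\Longrightarrow\quad x'\in B^* .
\end{equation}

\textbf{Step 5: The cone property.} We check it at $\Psi(x_0)$ for each $x_0\in B^*$, with $\theta$ depending only on $K_0$. Write $y_0=h(x_0)$, and $z_0=\pr(x_0)$ if $y_0\le5$.

\emph{Case 1: $y_0\le0.6$.} Then $z_0\in S_\delta$, so \eqref{eq:wide} applies by \eqref{eq:away}. By \eqref{eq:cover}, for $\rho\le\delta_0/4$ the closure of $\mathcal B$ lies in some $B_{\delta_0h_\sigma}(\sigma)$. Invariance of domain and Proposition~\ref{prop:magnify}(b) show that $\Psi(\mathcal B)$ contains the ball of radius $\theta_0\rho/2$ around $\Psi(x_0)$. By injectivity, $B\cap\Psi(\mathcal B)=\Psi(B^*\cap\mathcal B)$. The cone property now follows from \eqref{eq:wide} and Proposition~\ref{prop:magnify}(c), applied to $\xi_0$.

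In the remaining cases $\Psi(x_0)=x_0$, and $B=B^*$ on $B_{1/10}(x_0)$. We use the following elementary fact: if a Lipschitz function on a ball has derivative at most $-b<0$ a.e.\ in a direction $e$, then it decreases along a cone $\mathcal C_\theta(e)$, where $\theta$ depends only on $b$ and the Lipschitz constant.

\emph{Case 2: $0.6<y_0\le2.9$.} If $y_0\ge\frac32H(z_0)$, use \eqref{eq:wide} with $e=\xi_0$. Otherwise $H(z_0)=1$ by \eqref{eq:away}, and $m\ge1/2$ at $x_0$. By \eqref{eq:grad} and the estimate for $D\pr$, both $G$ and $H\circ\pr-h$ have derivative at most $-1/4$ in the direction $\nu(z_0)$, a.e.\ on $B_\rho(x_0)$. Their Lipschitz constants there depend only on $K_0$ and $\delta$. So $e=\nu(z_0)$ works.

\emph{Case 3: $2.9<y_0\le5$.} On $B_{1/10}(x_0)$ we have $B^*=\{G<0\}$ and, a.e.,
\[
\nabla G=(1-\omega)\big(\nabla_\Gamma g+2\gamma ay\,\nu\big)+\omega\nabla f(z)+\omega'\big(f(x)-g(z)-\gamma ay^2\big)\nu+O(\kappa).
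\]
Here $f(x)-g(z)-\gamma ay^2$ is within $1/10$ of $ay$. If $|a(z_0)|\ge1/2$, the derivative of $G$ in the direction $\nu(z_0)$ has the sign of $a(z_0)$ and modulus at least $\gamma$. If $|a(z_0)|<1/2$ and $|f(z_0)|\le1/\kappa$, then $|\nabla_\Gamma f(z_0)|\ge4/5$, and the derivative of $G$ in the direction of this vector is at least $1/2$. If $|f(z_0)|>1/\kappa$, then $G$ has no zero on the ball. Each alternative gives the cone property.

\emph{Case 4: $y_0>5$.} On $B_1(x_0)$ we have $B=\{f<0\}$, and \eqref{eq:f} gives the cone property.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that every binary classifier on $\R^d$ can be replaced, with no increase in Euclidean adversarial loss at any point, by one whose boundary has reach at least $c\eps$. Restricting adversarial training to such classifiers therefore costs nothing, in any dimension.

The constant produced by the proof is very small, and we have not determined its optimal value. The proof also gives no efficient algorithm. It would be interesting to know which other norms admit dimension-free bounds, and what the right analogue is for several classes, where the regularity question was raised in \cite{GJK}.

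\appendix

\section{Technical Tools}

We use the following classical results.

\begin{itemize}
\item \emph{Kirszbraun's theorem} \cite[Chapter 1]{BL}. A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
\item \emph{The Lov\'asz local lemma} \cite[Chapter 5]{AS}. Suppose finitely many events have probability at most $p$, and each is independent of the family of all others except at most $D$. If $ep(D+1)\le1$, then with positive probability none occurs.
\item \emph{Dudley's bound and the Borell--TIS inequality} \cite[Chapters 1 and 2]{AT}. Let $(X_t)$ be a separable centered Gaussian process, and let $N(r)$ be the covering numbers of its index set in the metric $\|X_s-X_t\|_{L^2}$. Then $\mathbb E\sup X_t\le C\int_0^\infty\sqrt{\log N(r)}\,dr$. If this is finite and all variances are at most $v$, then $\mathbb P(\sup X_t\ge\mathbb E\sup X_t+r)\le e^{-r^2/(2v)}$.
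\end{itemize}

\section{Additional Proofs}\label{app:proof}

We now prove Lemma~\ref{lem:random}, using the notation of Section~\ref{sec:magnify}. A Gaussian field satisfies the required estimates at a given point with high probability. Since $\Sigma$ can be arbitrarily large, a union bound over its points is not available. Instead, we switch between independent fields on a hierarchy of scales, in such a way that one remaining failure would require many nearly independent ones.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We treat both parts together, with $\ell=1$ in (a). The set $\Sigma$ is countable. By Arzel\`a--Ascoli and a diagonal argument, it suffices to treat finite $\Sigma$, with constants independent of its size. Since $p_0$ is arbitrary, we may rescale at the end. So it suffices to obtain $\|\zeta\|\le CL$ and lower bounds $\lambda$, with $L$ and $\lambda$ depending only on $M$ and $\ell$. Note that a ball of radius $r\ge1$ contains at most $(CMr)^d$ points of $\Sigma$.

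\textbf{Step 1: The fields.} Let $R=C_3\ell^2$, with $C_3$ a large absolute constant, and let $R_j=100^jR$. Fix a smooth function $\omega:[0,\infty)\to[0,\pi/2]$ that equals $\pi/2$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\mathcal M_j$ consist of the constants $0$ and $\pi/2$ and of the functions
\begin{equation}\label{eq:switch}
x\mapsto\sum_{\sigma\in A}\omega(|x-\sigma|/R_j),\qquad A\subseteq\Sigma\text{ a $20R_j$-separated set}.
\end{equation}
For a large integer $I$ and $\vartheta_j\in\mathcal M_j$, $1\le j\le I$, put
\[
\bm(x)=\bigotimes_{j=1}^I\big(\cos\vartheta_j(x),\sin\vartheta_j(x)\big)\in(\R^2)^{\otimes I}.
\]
The derivatives of $\vartheta_j$ of orders one to three are at most $C/R_j$ in norm. Hence $|\bm|=1$, and the first three derivatives of $\bm$ are bounded by $C$, uniformly in $I$.

Let $\G$ be the $V$-valued process on $(\R^2)^{\otimes I}\otimes\mathcal H$ whose $k$ coordinates are independent isonormal Gaussian processes multiplied by $d^{-1/2}$. Thus
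\[
\mathbb E\,\langle w,\G v\rangle\langle w',\G v'\rangle=d^{-1}\langle w,w'\rangle\langle v,v'\rangle .
\]
Our candidates are the maps
\[
\zeta(x)=\G(\bm(x)\otimes\Phi(x))=\sum_i\psi_i(x)\,\G(\bm(x)\otimes\phi_i(x)).
\]
The fields $\G(\bm\otimes\phi_i)$ are almost surely smooth, being built from everywhere convergent Gaussian power series.

Let $\mathcal V_\sigma$ be the set of vectors
\[
h_\sigma^rD^r(\bm\otimes\phi_i)(x)[e_1,\dots,e_r],\qquad 0\le r\le2,\quad x\in D_\sigma,\quad |e_1|,|e_2|\le1,\quad \tfrac13<2^ih_\sigma<4 .
\]
At most four indices $i$ occur, and all satisfy $i\ge-1$. Put $N_\sigma=\sup_{v\in\mathcal V_\sigma}|\G v|$. Then the contribution of $D_\sigma$ to $\|\zeta\|$ is at most $CN_\sigma$.

By \eqref{eq:decay}, the set $\{w\otimes v:w\in V,\ |w|\le1,\ v\in\mathcal V_\sigma\}$ is bounded by $C$, and is a union of at most twelve $C$-Lipschitz images of a product of four unit balls of dimension at most $d$. Its covering number at scale $r\le1$ is thus at most $(C/r)^{4d}$. For each fixed $\bm$, Dudley's bound gives
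\begin{equation}\label{eq:dudley}
\mathbb EN_\sigma\le C .
\end{equation}

\textbf{Step 2: Selecting the angles.} Fix an outcome of $\G$. Call $\sigma$ \emph{$0$-bad} for $(\vartheta_1,\dots,\vartheta_I)$ if $N_\sigma>L$, or if the desired lower bound $\lambda$ fails at $\sigma$, for some $w$ in (a) or some $\sigma'$ in (b).

For $j\ge1$, call $\sigma$ \emph{$j$-bad} for $\Theta=(\vartheta_{j+1},\dots,\vartheta_I)$ if there are $\sigma'\in\Sigma$ with $|\sigma-\sigma'|\le20R_j$, and $\vartheta,\vartheta'\in\mathcal M_j$, such that $\sigma$ is $(j-1)$-bad for $(\vartheta,\Theta)$, $\sigma'$ is $(j-1)$-bad for $(\vartheta',\Theta)$, and
\begin{equation}\label{eq:alt}
\text{either}\quad|\sigma-\sigma'|\ge R_j,\qquad\text{or}\quad\vartheta\equiv0\ \text{ and }\ \vartheta'\equiv\pi/2 .
\end{equation}
We allow $\sigma'=\sigma$. By induction, $j$-badness of $\sigma$ depends on the angles only through their restrictions to $B_{R_{j+1}/4}(\sigma)$.

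We claim that \emph{if no point is $j$-bad for $\Theta$, then there is $\vartheta_j\in\mathcal M_j$ such that no point is $(j-1)$-bad for $(\vartheta_j,\Theta)$.}

Let $Y$ be the set of points that are $(j-1)$-bad for $(\vartheta,\Theta)$ with some $\vartheta\in\mathcal M_j$. The distance between two points of $Y$ is either less than $R_j$ or greater than $20R_j$. So $Y$ splits into clusters of diameter less than $R_j$ that are more than $20R_j$ apart. From each cluster that contains a point which is $(j-1)$-bad for $(0,\Theta)$, select one such point. Let $\vartheta_j$ be the function \eqref{eq:switch} for the selected points.

Suppose that $\sigma'$ is $(j-1)$-bad for $(\vartheta_j,\Theta)$. Then $\sigma'\in Y$. If no point was selected from its cluster, then $\vartheta_j=0$ on $B_{R_j/4}(\sigma')$. So $\sigma'$ is $(j-1)$-bad for $(0,\Theta)$, contrary to the selection rule. If a point $\sigma$ was selected from its cluster, then $\vartheta_j=\pi/2$ on $B_{R_j/4}(\sigma')$. So $\sigma$ is $j$-bad by the second alternative in \eqref{eq:alt}, again a contradiction. This proves the claim.

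Applying the claim $I$ times, we see that it suffices to find an outcome in which no point is $I$-bad.

\textbf{Step 3: Counting trees.} Unfolding the definition of an $I$-bad point gives a binary tree with $2^I$ leaves. Each leaf $a$ carries a point $\sigma_a$, and the angles along its branch define a function $\bm_a$. The point $\sigma_a$ is $0$-bad for these angles.

There are $2^{I-j}$ nodes of level $j$. At each of them we record $\sigma'$ and the restrictions of $\vartheta$ and $\vartheta'$ to $B_{R_j/4}(\sigma)$ and $B_{R_j/4}(\sigma')$. Each restriction is that of a constant or of a single bump centered within $4R_j$. So there are at most $(CMR_j)^{3d}$ choices per node, and the number of possible trees is at most
\begin{equation}\label{eq:trees}
\#\Sigma\prod_{j=1}^I(CMR_j)^{3d\,2^{I-j}}\le\#\Sigma\,(C_4MR)^{3d\,2^I},
\end{equation}
with $C_4$ absolute. This list of trees is deterministic.

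\textbf{Step 4: The probability of one tree.} Fix a tree. Call a vector \emph{attached} to the leaf $a$ if it lies in some $\mathcal V_\sigma$, formed with $\bm_a$, where $|\sigma-\sigma_a|\le\ell$. We use the same word for combinations of at most $C$ such vectors with coefficients bounded by $C$.

Suppose the branches of $a$ and $b$ split at level $j$, and $v_a,v_b$ are attached to them. Then $|\langle v_a,v_b\rangle|\le C/R_j$. Under the first alternative in \eqref{eq:alt} this follows from \eqref{eq:decay}, since the points involved are at least $R_j/2$ apart and $i\ge-1$. Under the second, the $j$-th tensor factors are constant and orthogonal, so the inner product vanishes. Exactly $2^{j-1}$ leaves split from $a$ at level $j$. Summing these bounds gives
\begin{equation}\label{eq:orth}
\sum_{b\ne a}\ \sup_{v_a,v_b}|\langle v_a,v_b\rangle|\le C/R .
\end{equation}

Let $n=2^{I-1}$. If all leaves are $0$-bad, then either some $n$ of them have $N_{\sigma_a}>L$, or some $n$ of them have $N_{\sigma_a}\le L$ and violate the lower bound. Fix a set of $n$ leaves and consider the two cases.

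In the first case, $\sum_aN_{\sigma_a}$ is the supremum of the Gaussian process $\sum_a\langle w_a,\G v_a\rangle$ over $|w_a|\le1$ and $v_a\in\mathcal V_{\sigma_a}$. The mean of this supremum is at most $Cn$ by \eqref{eq:dudley}, and the variances are at most $Cn/d$ by \eqref{eq:orth}. For large $L$, the Borell--TIS inequality bounds the probability by $e^{-cL^2dn}$.

In the second case we attach a Gaussian vector $Y_a$ to each of the $n$ leaves.
\begin{itemize}
\item In (a), $\|h_{\sigma_a}D\zeta(\sigma_a)\|\le CL$. So for some $w_a$ in a fixed net of the unit sphere of $V$, of size $(CL/\lambda)^k$, the vector $Y_a=h_{\sigma_a}D_W\zeta(\sigma_a)^*w_a$ has norm at most $2\lambda$. Its dimension is $m=d-k$. Since $D\bm$ is orthogonal to $\bm$, \eqref{eq:Phi} gives $|hD(\bm\otimes\Phi)e|\ge|e|/2$. For fixed $w_a$ the covariance of $Y_a$ is therefore at least $1/(4d)$ times the identity.
\item In (b), for one of at most $(CM\ell)^d$ points $\sigma_a'$, the vector $Y_a=\zeta(\sigma_a)-\zeta(\sigma_a')$ lies in a prescribed ball of radius $\lambda$. Its dimension is $m=k$. For fixed $\sigma'_a$, \eqref{eq:Phi} shows that its covariance is at least $(2-2e^{-1/(8\ell^2)})/d$ times the identity.
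\end{itemize}
Fix the choices of $w_a$ or $\sigma_a'$. The diagonal blocks of the joint covariance of $(Y_a)_a$ are at least $c/(\ell^2d)$. By \eqref{eq:orth} and the Schur test, its off-diagonal part has norm at most $C/(Rd)$. For large $C_3$ the joint covariance is thus at least $c/(2\ell^2d)$, and the joint density is at most $(C\ell\sqrt d)^{mn}$.

A ball of radius $2\lambda$ in $\R^m$ has volume at most $(C\lambda/\sqrt m)^m$, and $m\ge d/5$. So all $Y_a$ lie in their balls with probability at most $(C\ell\lambda)^{mn}$. We sum over the choices, using $d-2k\ge d/3$ in (a) and $k\ge d/5$ in (b). For $\lambda\le1$, the second case has probability at most $(CL\ell^2M\lambda^{1/5})^{dn}$.

\textbf{Step 5: Conclusion.} Choose first $L$ and then $\lambda$, depending only on $M$ and $\ell$, so that
\[
\max\big\{e^{-cL^2},\ CL\ell^2M\lambda^{1/5}\big\}\le(4C_4MR)^{-6}.
\]
There are two cases and at most $2^{2^I}$ sets of leaves. By \eqref{eq:trees}, the probability that some point is $I$-bad is at most $\#\Sigma\cdot2^{2^I+1}\cdot4^{-3d\,2^I}$. This is less than $1$ for large $I$. Step 2 then provides angles for which no point is $0$-bad, and the corresponding $\zeta$ has the required properties.
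\end{proof}

\end{document}
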